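# The Min-Rule under Conflicting Evidence: A Greedy Law for Two Hypotheses and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the min-rule of Mitra, Richards and Sundaram, each agent in a network takes the entrywise minimum of its Bayesian posterior and the beliefs in its neighborhood, and then normalizes. The rule's guarantees assume that one hypothesis generates every agent's signals. We ask what it learns when the signals conflict. For two hypotheses on an undirected graph, we show that, apart from exact ties, all beliefs converge almost surely, and that a Dijkstra-like procedure gives each agent's verdict and exact rate. On directed graphs, predicting a verdict is PSPACE-hard. With three hypotheses, it is undecidable whether the beliefs converge, and whether a given agent learns the truth. This last result holds on undirected graphs, with a single conflicting agent, for all priors, and on an open set of observation models.

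## 1 Introduction

The agents in a sensor or social network need not all observe the same phenomenon. A sensor may be miscalibrated, or a community may draw on a different source of news. Such agents follow the prescribed learning rule faithfully, but their data favor a different hypothesis. Does the network still settle on an answer? If so, whose evidence prevails? Can the outcome be computed from the graph and the signal distributions? We answer these questions for the min-rule of Mitra, Richards and Sundaram [1].

**Related Literature**: Conflicting data are well understood for log-linear pooling. On a strongly-connected graph, the agents agree on the hypothesis that minimizes a weighted sum of relative entropies [2], [3]. The min-rule rejects false hypotheses faster, but its authors note that their approach does not in general handle conflicting data [1]. Later variants address sparse communication [4] and Byzantine agents on time-varying graphs [5], and general aggregation rules are studied in [6]. These works also assume a common true state. To our knowledge, the min-rule has not been analyzed without one.

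Several other opinion models are hard to predict. Computing Bayesian opinions on a network is PSPACE-hard [7]. Deciding convergence of majority dynamics is PSPACE-complete on directed graphs [8], whereas on undirected graphs the eventual period is at most two [9]. The closest precedent for our undecidability theorem is due to Chazelle [10]. His diffusive influence systems can simulate Turing machines, but the bidirectional ones converge, and a small random perturbation makes the others asymptotically periodic.

**Our Contributions**: We show that the answer depends sharply on the number of hypotheses and on the symmetry of the graph.

**1) An Exact Law for Two Hypotheses**: On undirected graphs, Theorem 1 determines the limiting belief and rate of every agent for generic observation models. The outcome does not depend on the priors, and it need not be a consensus.

**2) Hardness on Directed Graphs**: Theorem 2 shows that the binary problem becomes PSPACE-hard on strongly-connected directed graphs.

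**3) Undecidability for Three Hypotheses**: Theorem 3 encodes the halting problem in an undirected graph. The rule and the observation model are fixed, and only the graph varies. In contrast with [10], neither bidirectional links nor perturbation of the model restores predictability.

We also observe that postponing the normalization restores agreement (Section 5).

## 2 Model and Problem Formulation

**Network Model:** The agents $\mathcal V=\{1,\dots,n\}$ communicate over a fixed graph $\mathcal G$. Agent $i$ receives messages from its neighbors $\mathcal N_i$. The graph is undirected if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$.

**Observation Model:** The hypotheses are $\Theta=\{1,\dots,m\}$. At time $t\ge1$, agent $i$ observes a signal $\zeta_{i,t}$ with law $f_i$ on a finite set. The signal profiles are i.i.d. over time and may be correlated across agents. Agent $i$ holds strictly positive likelihoods $l_i(\cdot|\theta)$. Its *evidence against* $\theta$ is

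$$a_i(\theta)=\mathrm{KL}\big(f_i\,\|\,l_i(\cdot|\theta)\big)-\min_{\theta'}\mathrm{KL}\big(f_i\,\|\,l_i(\cdot|\theta')\big).$$

For $m=2$, we call $d_i=a_i(2)-a_i(1)$ its *drift*. An agent is *uninformative* if its likelihood does not depend on $\theta$. The setting of [1] is the case where $f_i=l_i(\cdot|\theta^\star)$ for a common $\theta^\star$.

Every nonnegative vector with a zero entry is the evidence of an agent with binary signals. Indeed, $f_i=(\frac12,\frac12)$ and $l_i(\cdot|\theta)=(p,1-p)$ have divergence $-\frac12\log(4p(1-p))$.

**Learning Rule:** Starting from strictly positive priors $\pi_{i,0}$ and $\mu_{i,0}$, agent $i$ updates two probability vectors:

$$\pi_{i,t}(\theta)\propto l_i(\zeta_{i,t}|\theta)\,\pi_{i,t-1}(\theta),\qquad 
\mu_{i,t}(\theta)\propto\min\Big\{\pi_{i,t}(\theta),\ \min_{j\in\mathcal N_i\cup\{i\}}\mu_{j,t-1}(\theta)\Big\}.$$

Our **objective** is to determine the long-run behavior of $\mu_{i,t}$ when no common true state exists.

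## 3 A Greedy Procedure for the Limiting Beliefs

Put $a_{i,t}=-\log\pi_{i,t}$ and $x_{i,t}=-\log\mu_{i,t}$. By the strong law of large numbers, $a_{i,t}/t\to a_i$ almost surely. Writing $\vee$ for the entrywise maximum, the rule becomes

$$y_{i,t}=a_{i,t}\vee\bigvee_{j\in\mathcal N_i\cup\{i\}}x_{j,t-1},\qquad x_{i,t}=y_{i,t}-z_{i,t}\mathbf 1,\qquad z_{i,t}=-\log\sum_\theta e^{-y_{i,t}(\theta)}.\tag{1}$$

Since $y_{i,t}\ge a_{i,t}$, we have $z_{i,t}\ge0$. If $\gamma$ is the gap between the two smallest entries of $y_{i,t}$, then

$$0\le\min_\theta y_{i,t}(\theta)-z_{i,t}\le\min\{\log m,\ me^{-\gamma}\}.\tag{2}$$

The following procedure predicts the limit of $x_{i,t}/t$ when $m=2$. The agents themselves do not run it.

**Algorithm 1 (Greedy settlement).** Initially no agent is settled. Repeat the following until all are.

1. For each unsettled agent $i$, compute its *offer* $\phi_i=a_i\vee\bigvee_j x_j^*$, where $j$ ranges over its settled neighbors. Let $S$ be the entrywise maximum of these offers.
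2. If $S(1)=S(2)$, stop and report a tie.
3. Otherwise let $\theta$ be the larger coordinate of $S$, and choose an unsettled $v$ with $\phi_v(\theta)=S(\theta)$. Settle $v$ with $x_v^*=\phi_v-(\min\phi_v)\mathbf 1$.

**Intuition behind the procedure**: With a common true state, $z_{i,t}$ stays bounded and the rule simply spreads maxima. Under conflict, $z_{i,t}$ can grow linearly, so that an agent subtracts one piece of evidence from another. If two adjacent agents oppose each other through their messages, the difference in their strengths is subtracted again on every round trip, and the weaker side is silenced. Agents can therefore be settled in order of strength, much as vertices are in Dijkstra's algorithm [11].

## 4 Analysis of the Min-Rule

### 4.1 Statement of the Results

Our first result is proven in Appendix A.

**Theorem 1.** *Let $m=2$, and let $\mathcal G$ be undirected and connected.*

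- ***(Exact Rates):*** *For all priors, every agent $i$ settled by Algorithm 1 satisfies*
$$\lim_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=x_i^*(\theta)\quad\text{a.s.},\qquad\theta=1,2.$$
*Exactly one entry of $x_i^*$ is positive, so $\mu_{i,t}$ converges to a point mass.*
- ***(Genericity):*** *If some drift is nonzero, then all agents are settled, unless a nonempty sum of at most $2^n$ nonzero drifts, with repetitions allowed, equals zero.*

**Corollary 1.** *In this setting, suppose $f_i=l_i(\cdot|1)$ for all $i\ne w$. Put $K=\max_{i\ne w}a_i(2)$, and suppose $B=a_w(1)>0$. If $B<K$, every agent learns hypothesis 1 almost surely. If $B>K$, agent $w$ learns hypothesis 2 almost surely.*

*Proof.* Let $B<K$. Until $w$ is settled, $S=(B,K)$ and every settled agent has $x^*=(0,K)$. Agent $w$ is settled with $(0,K-B)$, and afterwards $S(1)=0<S(2)$. If $B>K$, then $w$ is settled first, with $(B,0)$. ∎

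The next result, proven in Appendix B, shows that the symmetry of the graph is essential.

**Theorem 2.** *Let $m=2$. Given a strongly-connected directed graph, a rational observation model with independent binary signals, rational priors, and an agent $o$, it is PSPACE-hard to distinguish*

$$\mathbb P\big(\mu_{o,t}(1)\to1\big)\ge0.99\qquad\text{from}\qquad\mathbb P\big(\mu_{o,t}(2)\to1\big)\ge0.99.$$

Our main result uses two-counter machines. Each instruction of such a machine either increments a counter and jumps, or tests a counter for zero and jumps to one of two instructions, decrementing the counter if it is positive. There is also a halting instruction. Whether a machine started with empty counters halts is undecidable [12].

**Theorem 3.** *Let $m\ge3$. There is a rational observation model for sixteen agents with independent binary signals, in which $f_i=l_i(\cdot|1)$ for fifteen agents and $f_w=l_w(\cdot|2)$ for the last, with the following property. From any two-counter machine $M$, one can compute a connected undirected graph on these agents and finitely many uninformative ones, together with an agent $o$, such that for all priors:*

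- ***(Convergence):*** *If $M$ does not halt, then almost surely every agent's belief converges, and $\mu_{o,t}(1)\to1$.*
- ***(Oscillation):*** *If $M$ halts, then almost surely $\limsup_t\mu_{o,t}(1)=\limsup_t\mu_{o,t}(2)=1$.*

*Both statements persist, on the same graph, if the likelihoods and joint signal law of the sixteen agents vary in a neighborhood that does not depend on $M$, and the other agents have arbitrary models with $\max_\theta a_i(\theta)\le1$.*

The proof is in Appendix C.

### 4.2 Discussion of the Results

**Comments on Theorem 1**: The exceptional drifts lie on finitely many hyperplanes. With a common true state, every agent is settled at the largest relative entropy in the network, so the lower bound of [1, Theorem 1] is the exact rate in this setting. Corollary 1 gives that rate a second meaning. On every connected undirected graph, it is the threshold up to which one agent's contrary evidence is overruled everywhere.

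**Comments on Theorem 2**: The reduction uses many conflicting agents and stores its input in the priors. It does not rely on exact ties. We do not know whether the directed binary problem is decidable.

**Comments on Theorem 3**: No computable condition on the graph and the observation model characterizes convergence, or learning by a given agent. The third hypothesis allows three rankings of $\Theta$ to defeat one another cyclically, as in Condorcet's paradox. Influence can then circulate in one direction around an undirected cycle.

Simulating machines by piecewise-linear maps is a classical idea [13], [14]. The additional difficulty here is that we control neither the initial state nor the noise. We cancel the noise by letting many agents listen to the same sources. We also use it to restart the machine infinitely often, which erases the priors. The theorem concerns the rule in exact arithmetic.

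## 5 Agreement despite Conflicting Evidence

Let $A(\theta)=\max_i a_i(\theta)$, and call a minimizer of $A$ a *minimax hypothesis*. It is the only possible consensus of the min-rule, and a small change to the rule attains it.

**Proposition 1.** *(i) If, with positive probability, $\mu_{i,t}(\theta)\to1$ for all $i$, then $\theta$ is minimax.*

*(ii) Let $\mathcal G$ be strongly connected. Suppose the agents transmit the unnormalized vectors $\nu_{i,t}=\min\{\pi_{i,t},\min_{j\in\mathcal N_i\cup\{i\}}\nu_{j,t-1}\}$, with $\nu_{i,0}=\mu_{i,0}$, and report $\mu_{i,t}\propto\nu_{i,t}$. Then $-t^{-1}\log\mu_{i,t}(\theta)\to A(\theta)-\min A$ almost surely, for all $i$ and $\theta$.*

*Proof.* By Lemma 1 in Appendix A, $\limsup_t y_{i,t}/t\le A$ entrywise. If $\theta$ is not minimax, an agent with $a_i(\theta)=A(\theta)$ therefore rejects it. This proves (i).

In (ii), the dynamics are (1) with $z_{i,t}=0$, and the same upper bound applies to $-\log\nu_{i,t}$. The matching lower bound follows from $\nu_{i,t}\le\pi_{v,t-k}$, where $k$ is the distance from $v$ to $i$. ∎

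With a common true state, this variant keeps the rate of [1]. The unpredictability in Theorems 2 and 3 thus comes from normalizing before transmission.

## 6 Examples

**Example 1 (Impact of Topology):** Take four agents with drifts $(5,-2,-2,-2)$. On a star centered at the first agent, Algorithm 1 gives the values $x_i^*(2)-x_i^*(1)=(5,3,3,3)$, so all agents choose hypothesis 1. On a path in the listed order it gives $(5,3,1,-1)$, so the last agent disagrees forever. Log-linear pooling with doubly stochastic weights chooses hypothesis 2 on both graphs, since the drifts sum to $-1$.

**Example 2 (Impact of a Third Hypothesis):** In the networks of Theorem 3, agent $w$ observes signals from hypothesis 2 and all its neighbors observe signals from hypothesis 1. By Lemma 2, it becomes certain of hypothesis 3, which each of these agents would reject on its own.

## 7 Conclusion

Under conflicting evidence, the min-rule obeys a greedy law for two hypotheses on undirected graphs. Directed links make it PSPACE-hard to predict, and a third hypothesis makes it undecidable. The behavior at exact ties remains open, as does the case of three hypotheses on trees.

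## Appendix A: Proof of Theorem 1

Here and in Appendix C, we work on the probability-one event that $a_{i,t}/t\to a_i$ for all $i$. We write $\bar x_i(\theta)$ and $\underline x_i(\theta)$ for the upper and lower limits of $x_{i,t}(\theta)/t$, and similarly for $y$ and $z$. We begin with a maximum principle, valid for every $m$ and every graph.

**Lemma 1.** *Let $u\in\mathcal U\subseteq\mathcal V$, and put $\partial\mathcal U=\bigcup_{i\in\mathcal U}\mathcal N_i\setminus\mathcal U$. Then*

$$\bar x_u\le\bar y_u\le\bigvee_{i\in\mathcal U}a_i\ \vee\bigvee_{j\in\partial\mathcal U}\bar x_j,\qquad\qquad \underline y_u\ge a_u\vee\bigvee_{j\in\mathcal N_u}\underline x_j.$$

*In particular, taking $\mathcal U=\mathcal V$ shows that all these limits are finite.*

*Proof.* Fix $\theta$. Let $Y_t=\max_{i\in\mathcal U}y_{i,t}(\theta)$, and let $\beta_t\ge0$ be the largest of the numbers $a_{i,t}(\theta)$, $i\in\mathcal U$, and $x_{j,t-1}(\theta)$, $j\in\partial\mathcal U$. Since $x\le y$, equation (1) gives $Y_t\le\max\{Y_{t-1},\beta_t\}$. Hence $\limsup Y_t/t\le\limsup\beta_t/t$. The lower bound is immediate from (1). ∎

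*Proof* **(Theorem 1)**: We induct on the order of settlement. Suppose the claimed limits hold for the settled agents, and let $v$ be the next one. By symmetry, assume that $\gamma=S(2)-S(1)>0$ and $\phi_v(2)=S(2)$.

Lemma 1, applied to the set of unsettled agents, gives $\bar y_u\le S$ for each of them. It also gives $\underline y_v\ge\phi_v$. Thus $y_{v,t}(2)/t\to S(2)$.

Put $\beta=\bar y_v(1)$. Since $z_{v,t}\le y_{v,t}(1)$, we have $\underline x_v(2)\ge S(2)-\beta$. Let $u$ be an unsettled neighbor of $v$. The graph is undirected, so $u$ hears $v$, and $\underline y_u(2)\ge S(2)-\beta$. By (2),

$$\bar x_u(1)\le\big(\bar y_u(1)-\underline y_u(2)\big)^+\le(\beta-\gamma)^+.$$

Lemma 1 with $\mathcal U=\{v\}$ now yields $\beta\le\max\{\phi_v(1),(\beta-\gamma)^+\}$, which forces $\beta\le\phi_v(1)$. Hence $y_{v,t}/t\to\phi_v$, and $x_{v,t}/t\to x_v^*$ by (2). Moreover $x_v^*\ne0$, because $\phi_v(2)>S(1)\ge\phi_v(1)$.

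For genericity, note that each of $\phi_i(2)$ and $-\phi_i(1)$ equals $0$, or $d_i$, or $x_j^*(2)-x_j^*(1)$ for a settled $j$. By induction, at the $k$th stage both $S(2)-S(1)$ and $x_v^*(2)-x_v^*(1)$ are sums of at most $2^k$ nonzero drifts. We have $S\ne0$ at the first stage by assumption, and at later stages by connectivity. The sum representing $S(2)-S(1)$ is therefore nonempty. ∎

## Appendix B: Proof of Theorem 2

Fix a polynomial-space Turing machine that decides a PSPACE-complete language and then remains in a standard accepting or rejecting configuration. Encode a configuration by one bit for each tape cell and each possible content of that cell, including the head state.

Each new bit is a monotone function of boundedly many old bits, and we write it as a nonempty conjunction of nonempty clauses without negations. An identically zero function is replaced by a copy of an extra bit that starts at zero and copies itself. A designated bit eventually equals 1 if the machine accepts, and 0 otherwise.

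For each bit $j$, create a *wire* agent, one agent per clause in its update, and four agents $p_j,n_j,e_j,g_j$. Add agents $h,c^+,c^-,o$. The table gives their drifts and neighbors. It also gives the value that each agent should hold when it carries a bit $b$, and the permitted error, where $\eta=1/100$.

| Agent | Drift | Neighbors | Value | Error |
|---|---|---|---|---|
| $h$ | $-100$ | $c^-$ | $-100$ | $\eta$ |
| $c^+$ | $119$ | $h$ | $19$ | $2\eta$ |
| $c^-$ | $81$ | all other agents | $-19$ | $2\eta$ |
| clause | $-40$ | wires in the clause | $-20+2b$ | $5\eta$ |
| $p_j$ | $50$ | clauses of $j$ | $30+2b$ | $6\eta$ |
| $n_j$ | $8$ | clauses of $j$ | $-12+2b$ | $6\eta$ |
| $e_j$ | $0$ | $p_j,n_j$ | $18+4b$ | $13\eta$ |
| $g_j$ | $-40$ | $e_j,c^+$ | $-21+3b$ | $(3+11b)\eta$ |
| wire $j$ | $41$ | $g_j,c^-$ | $20+2b$ | $4\eta$ |
| $o$ | $-21$ | designated wire | $-1+2b$ | $5\eta$ |

Every agent reaches $c^-$ and is reached from it, so the graph is strongly connected.

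The intended bits evolve as follows. At each step, a clause takes the OR of its wires, $p_j$ and $n_j$ take the AND of their clauses, and the remaining bit-carrying agents copy their predecessors. Initialize the wires with the initial configuration, and the other agents with the bits computed from it. The wires at time $t$ then carry configuration number $\lceil t/5\rceil$.

Choose fixed rational binary models whose drifts are within $\eta/4$ of those listed. Let $\lambda_{i,t}$ and $\xi_{i,t}$ be the log-odds of hypothesis 1 under $\pi_{i,t}$ and $\mu_{i,t}$. Put $t_0=\lceil C\log n\rceil$ for a large constant $C$. Choose rational priors with $\lambda_{i,0}$ within 1 of $t_0$ times the listed drift, and $\xi_{i,0}$ within 1 of $t_0$ times the initial value. The instance is computable in polynomial time.

By Hoeffding's inequality and a union bound, with probability at least $0.99$, every ratio $\lambda_{i,t}/(t+t_0)$ stays within $\eta/2$ of the listed drift for all $t$. We work on this event and put $\hat\xi_{i,t}=\xi_{i,t}/(t+t_0)$. Since $0\le\log(1+e^\xi)-\xi^+\le\log2$, equation (1) gives

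$$\big|\hat\xi_{i,t}-\max W-\min W\big|\le\eta.\tag{3}$$

Here $W$ consists of $0$, the listed drift of $i$, and the numbers $\hat\xi_{j,t-1}$ for $j\in\mathcal N_i\cup\{i\}$. The bound holds for large $C$ whenever these numbers lie in $[-200,200]$.

We claim that each $\hat\xi_{i,t}$ equals its listed value, up to its listed error, for all $t$. Suppose this holds at time $t-1$.

- For $h$, the upper bound follows from (3). The lower bound holds because the min-rule never outputs log-odds below all its inputs.
- For every other agent, its own previous value is not an extreme of $W$, and substituting in (3) gives its row.
- Errors do not accumulate. If $b=0$, the maximum at $g_j$ is supplied by $c^+$. If $b=1$, the minimum at wire $j$ is supplied by $c^-$. These comparisons have margin $1$, which exceeds their total error of at most $16\eta$.

This proves the claim. Hence $\xi_{o,t}\to+\infty$ if the machine accepts, and $\xi_{o,t}\to-\infty$ otherwise. ∎

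## Appendix C: Proof of Theorem 3

We first take $m=3$ and prescribe the evidence vectors exactly. Section C.4 removes both restrictions. A sequence is *negligible* if it decays exponentially, with constants that may depend on the sample path. We write $\approx$ for equality up to a negligible sequence, and put $x\ominus y=(x-y)^+$.

### C.1 The graph

A *subtraction network* is a finite set of registers, including an input "in" and an output "out", in which each register $j\ne\mathrm{in}$ has two argument registers $j',j''$. We build a graph that repeatedly replaces the content of $j$ by the truncated difference of the contents of $j'$ and $j''$.

The agents are a hub $w$, fifteen *suppliers*, and *processors*, whose evidence is at most 1 in each coordinate. Put $\rho=1/100$. Each processor has one of the following seven types. In each row, $\hat x=\hat y-(\min\hat y)\mathbf 1$.

| Type $T$ | Floor $b^T$ | $\hat y$ | $\hat x$ | Reads |
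|---|---|---|---|---|
| $P$ | $(3,\,8,\,2-3\rho)$ | $(3,8,2)$ | $(1,6,0)$ | $I$ in coordinate 3 |
| $Q$ | $(5,\,4,\,2-3\rho)$ | $(5,4,2)$ | $(3,2,0)$ | $I$ in coordinate 3 |
| $D$ | $(3-3\rho,\,6-3\rho,\,4)$ | $(3,6,4)$ | $(0,3,1)$ | $P$ in 2, and $Q$ in 1 |
| $J$ | $(5,\,3-2\rho,\,6)$ | $(5,3,6)$ | $(2,0,3)$ | $D$ in coordinate 2 |
| $R$ | $(7,\,5,\,3-2\rho)$ | $(7,5,3)$ | $(4,2,0)$ | $J$ in coordinate 3 |
| $I$ | $(4-3\rho,\,7,\,6)$ | $(4,7,6)$ | $(0,3,2)$ | $R$ in coordinate 1 |
| $O$ | $(4-3\rho,\,4+\rho/2,\,5)$ | $(4,4,5)$ | $(0,0,1)$ | $R$ in coordinate 1 |

Two processors will be adjacent only if the type of one reads the type of the other. Inspection of the table gives the following property, which makes the edges act in one direction:

$$\hat x_j(\theta)=\hat y_i(\theta)\ \text{ if $i$ reads $j$ in coordinate }\theta,\qquad \hat x_j(\theta)\le\hat y_i(\theta)-1\ \text{ otherwise},\tag{4}$$

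whenever the processors $i$ and $j$ are adjacent or equal.

Each type $T$ has two suppliers $s_T$ and $s_T'$, adjacent to all processors of that type. Their *targets* are $(b^T(1),b^T(2),0)$ and $(1,0,b^T(3))$, whose entrywise maximum is $b^T$. The fifteenth supplier $s^*$ has target $(3,8+\rho,0)$. The hub is adjacent to exactly the suppliers. Writing $\sigma_s$ for the target of $s$, we set

$$a_w=(36,0,1),\qquad a_s=\big(0,\ 30-\sigma_s(1)+\sigma_s(2),\ 30-\sigma_s(1)+\sigma_s(3)\big).$$

Thus $23\le a_s(2),a_s(3)\le35.5$. We realize these vectors by independent binary signals as in Section 2.

Each register $j$ has six processors $D^j,J^j,R^j,I^j,P^j,Q^j$, of the indicated types. There are three further processors: $D^0$, $P^*$, and the agent $o$, of type $O$. The remaining edges are as follows.

- Each register has the path $D^j-J^j-R^j-I^j$ and the edges $I^j-P^j$ and $I^j-Q^j$.
- For $j\ne\mathrm{in}$, the processor $D^j$ is adjacent to $P^{j'}$ and $Q^{j''}$.
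- $D^{\rm in}$ is adjacent to $P^*$ and $Q^{\rm in}$, and $P^*$ is adjacent to $I^{\rm in}$ and $s^*$.
- $D^0$ is adjacent to $P^{\rm in}$, $Q^{\rm in}$ and every $J^j$.
- The agent $o$ is adjacent to $R^{\rm out}$.

### C.2 The dynamics on this graph

**Lemma 2.** *For all priors, $y_{w,t}/t\to(36,8+\rho,6)$, and $x_{s,t}/t\to\sigma_s$ for each supplier $s$. For large $t$ and $\theta=2,3$, we have $y_{s,t}(\theta)=a_{s,t}(\theta)$.*

*Proof.* Lemma 1 gives $\bar y_i\le(36,35.5,35.5)$ for all $i$. Put $\chi=\bar y_w(3)$. Then $\underline x_w(1)\ge36-\chi$, so every supplier has $\underline z_s\ge\min\{36-\chi,23\}$. Lemma 1 with $\mathcal U=\{w\}$ gives

$$\chi\le\max\{1,\ \max_s\bar x_s(3)\}\le\max\{\chi-0.5,\ 12.5\}.\tag{5}$$

Hence $\chi\le12.5$, $\underline z_s\ge23$, and all entries of $\bar x_s$ are at most 13. Applying Lemma 1 to the non-suppliers, we get $\bar x_i(2),\bar x_i(3)\le13$ for every agent. Since $a_s(2),a_s(3)\ge23$, the last assertion follows.

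It now follows that

$$\bar x_s(3)\le a_s(3)-\min\{36-\chi,\ a_s(2),\ a_s(3)\}\le\max\{\chi-0.5,\ \sigma_s(3)\}.$$

The first inequality in (5) then gives $\chi\le6$. Therefore $\underline x_w(1)\ge30$, which exceeds $\min\{a_s(2),a_s(3)\}=30-\sigma_s(1)$. So $z_{s,t}/t\to30-\sigma_s(1)$, and coordinates 2 and 3 of $x_{s,t}/t$ converge to their targets.

Lemma 1 now gives the limit of $y_{w,t}/t$, whence $x_{w,t}(1)/t\to30$. Applying it to $\mathcal V\setminus\{w\}$ gives $y_{s,t}(1)/t\to30$, and so $x_{s,t}(1)/t\to\sigma_s(1)$. ∎

Put $b_t^T=x_{s_T,t}\vee x_{s'_T,t}$. This random vector satisfies $b^T_t/t\to b^T$, and all processors of type $T$ receive exactly the same copy of it.

**Lemma 3.** *For every processor $i$ and large $t$, each entry of $y_{i,t}/t$ is within $0.2$ of that of $\hat y_i$. The maximum defining $y_{i,t}(\theta)$ is attained by a supplier or by a processor that $i$ reads in coordinate $\theta$.*

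*Proof.* Put $\delta=4\rho$. The suppliers ensure $\underline y_i\ge\hat y_i-\delta\mathbf 1$, so $\underline z_i\ge\min\hat y_i-\delta$. Let $E_i(\theta)=\bar x_i(\theta)-\hat x_i(\theta)$, and let $E$ be its maximum over processors and coordinates. By (1) and (4),

$$E_i(\theta)\le\delta+\max\Big\{\delta,\ E-1,\ \max_{j:\ i\text{ reads }j\text{ in }\theta}E_j(\theta)\Big\}.$$

A chain of readings in a single coordinate contains at most three processors, the longest being $P,D,J$. Thus $E\le3\delta+\max\{\delta,E-1\}$, and so $E\le4\delta$. This proves the first assertion.

Every other term in the maximum, including the agent's own evidence and previous belief, has upper rate at most $\hat y_i(\theta)-1+4\delta<\hat y_i(\theta)-\delta$. This proves the second. ∎

Define

$$r_t=\big[a_{s^*,t}(2)-a_{s^*,t}(3)\big]-\big[a_{s_P,t}(2)-a_{s_P,t}(3)\big].$$

This is a random walk with finitely many step values and mean step $\rho$. Each step is the difference of two log-likelihood ratios, each of which takes both signs. The joint law of the two signals has full support, so negative steps have positive probability.

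**Lemma 4.** *There are random variables $U_t^j$, determined by the signals up to time $t$, such that for all priors, almost surely,*

$$U^{\rm in}_{t+5}\approx r_{t+1},\qquad U^j_{t+5}\approx U_t^{j'}\ominus U_t^{j''}\quad(j\ne\mathrm{in}).\tag{6}$$

*The beliefs of all agents other than $o$ converge, $\mu_{o,t}(3)\to0$, and*

$$\log\frac{\mu_{o,t+1}(2)}{\mu_{o,t+1}(1)}=U_t^{\rm out}-\frac{\rho t}{2}+o(t).\tag{7}$$

*Proof.* By Lemmas 2 and 3, for each $i\ne o$, a fixed entry of $y_{i,t}$ is eventually smallest, with a gap linear in $t$. Hence $\mu_{i,t}$ converges, and by (2), $z_{i,t}$ equals that entry up to a negligible error.

Let the name of a processor also denote the coordinate of its vector $x$ that other types read. Lemma 3 gives the following relations, in which the processors on the right are neighbors of the one on the left:

$$\begin{aligned}
I_{t+1}&\approx b^I_t(3)-\max\{b^I_t(1),R_t\},\\
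P_{t+1}&\approx b^P_t(2)-\max\{b^P_t(3),I_t\},\\
Q_{t+1}&\approx b^Q_t(1)-\max\{b^Q_t(3),I_t\},\\
D_{t+1}&\approx\max\{b^D_t(2),P_t\}-\max\{b^D_t(1),Q_t\},\\
J_{t+1}&\approx b^J_t(3)-\max\{b^J_t(2),D_t,D_t^0\},\\
R_{t+1}&\approx b^R_t(1)-\max\{b^R_t(3),J_t\}.
\end{aligned}$$

For $P^*$, the term $b_t^P(2)$ is replaced by $x_{s^*,t}(2)$. Lemma 2 and (2) give $x_{s^*,t}(2)\approx b_t^P(2)+r_t$.

Up to $o(1)$, the last two lines give $J_t/t\le3+2\rho$ and $|R_t/t-4|\le2\rho$. Going through the first three lines, we then obtain $|I_t/t-2|\le2\rho$, $P_t/t\ge6-2\rho$ and $Q_t/t\ge3-2\rho$. The floors therefore eventually attain none of the maxima in the first four lines. With $\beta_t=b^P_{t+1}(2)-b^Q_{t+1}(1)$, it follows that

$$D^0_{t+3}\approx\beta_t,\qquad D^{\rm in}_{t+3}\approx\beta_t+r_{t+1},\qquad D^j_{t+3}\approx\beta_t+R_t^{j'}-R_t^{j''}.$$

Since $\beta_t/t\to3$, the floor in the maximum for $J$ is eventually inactive too. Set

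$$\kappa_{t+5}=b^R_{t+4}(1)-b^J_{t+3}(3)+\beta_t,\qquad c_{t+5}=b^J_{t+3}(3)-\beta_t-b^R_{t+4}(3),\qquad U^j_t=R^j_t-\kappa_t.$$

Then $\kappa_t/t\to4$ and $c_t/t\to2\rho$. The last two lines now read

$$U^{\rm in}_{t+5}\approx\min\{c_{t+5},r_{t+1}^+\},\qquad U^j_{t+5}\approx\min\{c_{t+5},\ U_t^{j'}\ominus U_t^{j''}\}.$$

Up to negligible errors, all $U^j_t$ are thus nonnegative, and $\max_jU^j_{t+5}\le\max\{r_{t+1},\max_jU_t^j\}$. Hence $\max_jU_t^j\le\rho t+o(t)$, so the cap $c_t$ is eventually inactive. This proves (6).

Finally, $y_{o,t+1}=\big(4t+U_t^{\rm out},\ (4+\rho/2)t,\ 5t\big)+o(t)$, which gives the assertions about $o$. ∎

### C.3 The program

Let $\Psi(X,r)$ be a map built from finitely many operations $\ominus$, with values in the same space as the state vector $X$. Pad its circuit with gates $x\ominus0$, where $0=r\ominus r$, so that all outputs have a common depth. Feeding the outputs back as the state gives a subtraction network.

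Let $q$ be five times that depth. By (6), the state registers satisfy $X_{t+q}\approx\Psi(X_t,r_{t-4})$. We treat each residue class of $t$ modulo $q$ separately, and re-index it as

$$X_{k+1}\approx\Psi(X_k,r_{k+1}).$$

The increments $\Delta_k=r_k-r_{k-1}$ are i.i.d., have positive mean, and take finitely many values, including a negative value $-\alpha$. The sequence $(\Delta_{k+i})_{i\ge3}$ is independent of $(X_k,r_k,r_{k+1},r_{k+2})$. Since $\Psi$ is Lipschitz, we may replace $X_k$ by its positive part.

For nonnegative arguments, we have the familiar operations of Łukasiewicz logic:

$$\min\{x,y\}=x\ominus(x\ominus y),\qquad x\oplus y:=r\ominus\big((r\ominus x)\ominus y\big)=\min\{r,x+y\}.$$

Encode a configuration of $M$ by a vector $u$ consisting of the two counters and an indicator for each instruction. Define a step map $\Phi$ as follows.

- An increment instruction sends its mass to its successor and adds that mass to its counter.
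- A test instruction with mass $x$ and counter $c$ sends $x\ominus c$ to its zero successor. It sends $\min\{x,c\}$ to its other successor and deducts that amount from the counter, using $\ominus$.
- The halting instruction keeps its mass.

If $u^{(j)}$ is the configuration after $j$ steps, then $\Phi(\lambda u^{(j)})=\lambda u^{(j+1)}$ for all $\lambda\ge0$. Let $\Lambda$ be an integer Lipschitz constant of $\Phi$ for the $\ell_1$ norm, which can be computed from $M$.

Our map $\Psi$ updates the state $(p,\tau,u,e,g,\ell,v,\omega)$ by

$$\begin{aligned}
p'&=r,\\
\tau'&=\big(\tau\oplus(p\ominus r)\big)\ominus(r\ominus p),\\
u'&=\min\big\{\tau'\mathbf 1,\ \Phi(u)+(\tau'-2\tau)^+u^{(0)}\big\},\\
e'&=\min\big\{\|u'-\Phi(u)\|_1+\Lambda e,\ \|u'-\tau'u^{(0)}\|_1\big\},\\
g'&=g\oplus(u'_{\rm halt}\ominus e'),\\
\ell'&=\ell\oplus(\tau'\ominus\ell),\\
v'&=\big(v\oplus(g'\ominus\ell')\big)\ominus(\ell'\ominus g'),\\
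\omega'&=(v'\ominus\omega)\ominus\omega.
\end{aligned}$$

Here $|x-y|=(x\ominus y)+(y\ominus x)$, and every addition is implemented by $\oplus$. The output register is $\omega$.

The timer $\tau$ restarts the machine, and $e$ bounds the distance from $u$ to a correct computation. The variable $g$ accumulates certified halts, $v$ detects whether $g$ outgrows the slowly increasing threshold $\ell$, and $\omega$ oscillates if it does.

Let $(\tilde\tau,\tilde u,\tilde e)$ be the *ideal process*. It starts at zero and satisfies $\tilde\tau_{k+1}=(\tilde\tau_k-\Delta_{k+1})^+$ and the displayed updates of $u$ and $e$, with exact addition and no errors.

**Lemma 5.** *Almost surely, $\ell_k\to\infty$, $\ell_k=o(k)$, and $(\tau_k,u_k,e_k)\approx(\tilde\tau_k,\tilde u_k,\tilde e_k)$.*

*Proof.* We have $\tilde\tau_k=\max_{j\le k}r_j-r_k=o(k)$. The zeros of $\tilde\tau$ are the weak ascending ladder times of a random walk with positive mean. They form a renewal process with finite mean gap, so the gap containing $k$ has length $o(k)$. The whole ideal process vanishes at each such zero.

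Up to negligible errors, $\tau_{k+1}\le(\tau_k-\Delta_{k+1})^+$, so $\tau_k=o(k)$. The updates then show that $u_k$, $e_k$ and $\ell_k$ are $o(k)$. Since $r_k$ grows linearly, eventually no addition saturates in the updates of these four variables. In particular, $\tau_{k+1}\approx(\tau_k-\Delta_{k+1})^+$.

Unrolling this recursion from $k_0=\lfloor k/2\rfloor$ gives

$$\tau_k\approx\max\Big\{\tau_{k_0}+r_{k_0}-r_k,\ \max_{k_0<j\le k}(r_j-r_k)\Big\}.$$

The first term is eventually negative. The same argument applies to $\tilde\tau$, so $\tau_k\approx\tilde\tau_k$.

At the last zero of $\tilde\tau$ up to time $k$, the variables $\tau,u,e$ are therefore $O(e^{-ck})$. The following $o(k)$ Lipschitz steps multiply errors by at most $e^{o(k)}$. This proves the claim for $u$ and $e$.

Finally, arbitrarily long runs of negative increments occur, so $\tilde\tau$ is unbounded. Since $\ell_{k+1}\approx\max\{\ell_k,\tau_{k+1}\}$, we obtain $\ell_k\to\infty$. ∎

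### C.4 Completion of the proof

*Proof* **(Theorem 3)**: Take the graph of Section C.1 for the subtraction network of Section C.3.

**Case 1: $M$ does not halt.** Let $\mathcal C=\{\lambda u^{(j)}:\lambda\ge0,\ j\ge0\}$. We claim that the $\ell_1$ distance from $\tilde u_k$ to $\mathcal C$ is at most $\tilde e_k$. This follows by induction. The first term in the update of $e$ bounds the distance because $\Phi(\mathcal C)\subseteq\mathcal C$, and the second because $\tau'u^{(0)}\in\mathcal C$.

The halting coordinate vanishes on $\mathcal C$, so $\tilde u_{k,\rm halt}\le\tilde e_k$. By Lemma 5, the increments of $g$ are bounded above by a negligible sequence, and $g$ is bounded. Since $\ell_k\to\infty$, eventually $v_{k+1}\le(v_k-1)^+$ up to a negligible error. Thus $v_k\to0$ and $\omega_k\to0$. This holds in every residue class, so Lemma 4 gives $\mu_{o,t}(1)\to1$ and convergence of all beliefs.

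**Case 2: $M$ halts after $N$ steps.** Suppose $\tilde\tau_k=0$ and the next $N+1$ increments equal $-\alpha$. For $1\le j\le N+1$, induction gives

$$\tilde\tau_{k+j}=j\alpha,\qquad\tilde u_{k+j}=\alpha u^{(j-1)},\qquad\tilde e_{k+j}=0.$$

Indeed, $(\tau'-2\tau)^+$ equals $\alpha$ at the first step and vanishes afterwards, and the entries of $u^{(j-1)}$ are at most $j$. Each renewal cycle begins in this way with a fixed positive probability. Hence $\tilde u_{k,\rm halt}-\tilde e_k=\alpha$ on a set of times of positive density.

If the addition defining $g$ saturates at some time in $[k/2,k]$, then $g_k\ge r_k/2-o(k)$. Otherwise $g$ collects all the contributions in that interval. In both cases, $g_k\ge ck$ for some $c>0$ and all large $k$. Since $\ell_k=o(k)$ and the increments of $r$ are bounded, the variable $v$ reaches its cap and stays there. Thus $v_k\approx r_k$, and

$$\omega_{k+1}\approx(r_{k+1}-2\omega_k)^+.$$

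We claim that $r_{k+1}\le2\omega_k$ infinitely often, almost surely. On the complementary event, the recursion is eventually linear. Solving it for $\omega_k$ in terms of later values, and using $\omega_k=O(k)$, gives

$$\omega_k=\frac{r_k}{3}-\frac23\sum_{i\ge1}\Big(-\frac12\Big)^i\Delta_{k+i}+o(1).$$

On that event we therefore have $\Xi_k-Y_k\to0$, where $\Xi_k=\sum_{i\ge0}(-\frac12)^i\Delta_{k+3+i}$ and $Y_k$ is a fixed linear function of $(\omega_k,r_k,r_{k+1},r_{k+2})$. Note that $Y_k$ is independent of $\Xi_k$.

The common law of the $\Xi_k$ has no atoms. Otherwise, let $\mathcal A$ be the finite set of its atoms of largest mass. The identity $\Xi_k=\Delta_{k+3}-\Xi_{k+1}/2$ shows that $2(c-x)\in\mathcal A$ for every $x\in\mathcal A$ and every possible increment $c$. There are at least two possible increments, so $\operatorname{diam}\mathcal A>2\operatorname{diam}\mathcal A$, which is impossible.

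For every $\epsilon>0$, Fatou's lemma and independence now give

$$\mathbb P(\Xi_k-Y_k\to0)\le\sup_x\mathbb P(|\Xi_1-x|\le\epsilon).$$

The right side tends to zero with $\epsilon$, which proves the claim. At the times in the claim, $\omega_{k+1}=o(1)$ and $\omega_{k+2}=r_{k+2}+o(1)$. Thus both $0$ and $\rho$ are limit points of $U_t^{\rm out}/t$, and (7) gives the asserted oscillation.

**Perturbations.** Lemmas 2–4 use only finitely many strict inequalities between limiting rates, and the list of inequalities does not depend on $M$. If the sixteen evidence vectors change slightly, the proof of Lemma 2 gives the targets

$$\sigma_s(2)=a_s(2)\ominus a_s(3),\qquad\sigma_s(3)=a_s(3)\ominus a_s(2),$$
$$\sigma_s(1)=a_w(1)-\max_{s'}\sigma_{s'}(3)-\min\{a_s(2),a_s(3)\}.$$

These are continuous in the model, so all the inequalities persist. In particular, the mean step of $r_t$ remains positive, and the threshold in (7) remains strictly between zero and that mean.

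The cancellation behind (6) is unaffected, since it comes from shared suppliers and uses no relation among parameters. Full support also persists, and the processors' own models entered only through the bound $a_i(\theta)\le1$. This proves the last assertion of the theorem, and allows the likelihoods to be chosen rational.

**More hypotheses.** If $m>3$, give each of the sixteen agents evidence 100 against every $\theta\ge4$. Every agent satisfies $\bar z_i\le\bar y_i(1)\le36$, and is one of the sixteen or adjacent to one. Hence $\underline y_i(\theta)\ge64$ for $\theta\ge4$. These hypotheses are rejected by all agents and change each $z_{i,t}$ negligibly, so the preceding argument applies. ∎
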